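\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\EE{{\sf E}}
\def\PP{{\sf P}}
\def\DD{\mathop{\sf Var}\nolimits}
\def\Cov{\mathop{\sf Cov}\nolimits}
\def\Id{\mathrm{Id}}
\def\one{\mathbf 1}
\def\eps{\varepsilon}
\def\cL{\mathcal L}
\def\cB{\mathcal B}

\title[Sharp variance of nearest-neighbor entropy estimators]
{Sharp Variance and Power-law Efficiency of Nearest-neighbor Entropy Estimators with Weak Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study nearest-neighbor estimation of the entropy rate from $n+1$ independent strings of length $m$. Timofeev and Kaltchenko gave a bound of order $k^2m^4/n$ for the variance of the $k$-th neighbor statistic. We prove the bound $60km^2/(n+1)$ for all their weak metrics, all alphabets and all measures, and show that it is sharp up to a constant factor. We also find the worst-case order of the variance of their entropy estimator. Finally, we show that a weighted average of these estimators has mean squared error $O(n^{-c})$ for all ergodic Markov and H\"older Gibbs measures of positive entropy. For asymmetric Bernoulli measures its variance can be brought within any factor greater than one of the Cram\'er--Rao bound.
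\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the accuracy with which the entropy rate $h$ of an unknown finite-alphabet source can be recovered from nearest-neighbor distances. The data are $n+1$ independent strings, each read to length $m$. The efficiency of an estimator $\eta$ of $1/h$ is its mean squared error
$$\EE(\eta-1/h)^2=\DD\eta+(\EE\eta-1/h)^2,$$
so both the variance and the bias have to be controlled.

The method goes back to Grassberger \cite{Gra}. Timofeev \cite{Ti06} introduced the $k$-th neighbor statistic $r_n^{(k,m)}$ and the estimator $\eta_n^{(k,m)}$, both recalled in (\ref{def}). For the usual prefix metric, Kaltchenko and Timofeeva \cite{KT08} obtained variance $O(n^{-c})$ for every $c<1$ when the measures of cylinders decay exponentially. The bias, however, need not vanish. It oscillates in $\log n$ for symmetric Bernoulli measures \cite{KT10}, and for Markov measures whose transition probabilities have commensurable logarithms \cite{Ti11}.

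Timofeev and Kaltchenko \cite{TK} introduced a family of weak metrics with the aim of reaching efficiency $O(n^{-c})$. Their main theorem is the inequality
\begin{equation}\label{old}
\DD r_n^{(k,m)}\le \frac{m^2(km+1)^2}{4(n+1)},
\end{equation}
which gives $\DD\eta_n^{(k,m)}=O(n^{-1}\log^8n)$ when $k,m=O(\log n)$. They also found a metric that removes the bias for symmetric Bernoulli measures. Later work reduces the bias by selecting the metric \cite{Ti14}, or treats one special asymmetric Bernoulli measure \cite{Ti19}.

For the prefix metric these statistics are parameters of a random trie: $r_n^{(1,\infty)}$ corresponds to the external path length, and $\eta_n^{(k,\infty)}$ to the number of subtrees with $k+1$ strings. Their variances are known asymptotically for fixed $k$ and Bernoulli measures \cite{FHZ,Jan}. The variance of the path length is also known for binary Markov measures \cite{LNS}. These results do not cover weak metrics and are not uniform in $k$ or in the measure.

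Our first objective is the optimal form of (\ref{old}). We prove
$$\DD r_n^{(k,m)}\le\frac{60\,km^2}{n+1}$$
and a matching lower bound. The gain over (\ref{old}) is a factor of at least $km^2/240$. Our second objective is efficiency $O(n^{-c})$ for all ergodic Markov measures of positive entropy, with no tuning of the metric. Plug-in estimators can also be analyzed for such sources (see \cite{CM}), but we know of no earlier result of this kind for the statistics $r_n^{(k,m)}$. We obtain it by averaging over $k$. Weighting over $k$ is a known way to reduce bias in Euclidean space \cite{BSY}. Here the weights are chosen to suppress oscillations.

The paper has the following plan.
\begin{itemize}
\item Section \ref{Met} shows that a ball in a weak metric is covered by at most $m$ cliques, whatever the alphabet.
\item Section \ref{NN} proves the variance bound (Theorem \ref{main}) and its sharpness (Theorem \ref{lower}).
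\item Section \ref{Est} shows that the worst-case variance of $\eta_n^{(k,m)}$ has order $k^{5/2}m^2/n$. Thus $\log^8n$ improves to $\log^{9/2}n$, and no further. For finite-energy measures the factor $m^2$ disappears.
\item Section \ref{Avg} constructs the averaged estimator, proves that its bias is $O(n^{-c})$, and finds its variance to leading order $1/(n\log n)$ (Theorem \ref{eff}).
\end{itemize}

\section{Notation and Definitions}

Let $A$ be a finite alphabet and $\mu$ a Borel probability measure on $\Omega=A^{\mathbb N}$. For a finite word $w$, let $[w]$ be the set of sequences that begin with $w$, and let $\mu(w)=\mu([w])$. If $\mu(w)>0$, put $\mu(v|w)=\mu(wv)/\mu(w)$. We write $x_1^l=x_1\dots x_l$ and
$$C_l(x)=[x_1^l],\qquad I_l(x)=-\log\mu(C_l(x)).$$
Logarithms are natural. If $\mu$ is shift-invariant and ergodic, the Shannon--McMillan--Breiman theorem states that $I_l/l\to h$ almost everywhere.

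Some results use one or both of the following conditions, in which $K\ge1$, $0<\theta<1$ and $q\in\mathbb N$ are constants.
\begin{itemize}
\item[(D)] $\mu(v|w)\le K\theta^{|v|}$ for all words $v,w$ with $\mu(w)>0$.
\item[(E)] $\mu(a|w)\le\exp(K\theta^s)\,\mu(a|w')$ for all $a\in A$ and all words $w,w'$ of positive measure that have the same last $s\ge q$ letters.
\end{itemize}
Condition (D) is the finite energy condition of Shields \cite{Shi}. Both conditions hold for every ergodic Markov measure of finite order and positive entropy. They also hold for every Gibbs measure with a H\"older potential on a nontrivial mixing subshift of finite type \cite{Bow}.

The letters $C,c$ denote positive constants that may change from line to line. They are absolute in Sections \ref{NN} and \ref{Est}, except that under (D) they may depend on $K,\theta,|A|$.

\medskip
\noindent{\bf Problem Statement.} Put $N=n+1$, and let $\xi_0,\dots,\xi_n$ be independent points of $\Omega$ with law $\mu$. Let $\alpha^{(m)}=-\log\rho^{(m)}$, where $\rho^{(m)}$ is a weak metric as defined below. Set
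\begin{equation}\label{def}
r_n^{(k,m)}=\frac1N\sum_{j=0}^n{\max_{i\ne j}}^{(k)}\alpha^{(m)}(\xi_i,\xi_j),\qquad
\eta_n^{(k,m)}=k\bigl(r_n^{(k,m)}-r_n^{(k+1,m)}\bigr),
\end{equation}
where $\max^{(k)}$ is the $k$-th largest value and $r_n^{(n+1,m)}=0$. We ask how large the variances of these statistics can be, and how accurately they determine $1/h$.

\section{Metrics on Sequence Spaces}\label{Met}

Let $\lambda:[0,\infty)\to[0,1]$ be nondecreasing, with $\lambda(0)=0$. The truncated weak metrics of \cite{TK} are given by $\alpha^{(0)}=0$ and
\begin{equation}\label{rec}
\alpha^{(m)}(ax,by)=\begin{cases}1+\alpha^{(m-1)}(x,y),&a=b,\\ \lambda\bigl(\alpha^{(m-1)}(x,y)\bigr),&a\ne b.\end{cases}
\end{equation}
The choice $\lambda=0$ gives the prefix metric.

The \emph{pattern} of a pair $x,y$ is the binary word $(\one\{x_i=y_i\})_{i\le m}$. Since $\lambda$ is nondecreasing and at most $1$, induction shows that $\alpha^{(m)}$ is a function of the pattern, nondecreasing in the lexicographic order. Since $\lambda(0)=0$, appending zeros to a pattern does not change its value. In particular $\alpha^{(m)}$ is nondecreasing in $m$, and we put $\alpha^{(\infty)}=\lim_m\alpha^{(m)}$.

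For $1\le m\le\infty$ and $0\le t<m$ define
$$B_t(x)=\{y:\alpha^{(m)}(x,y)>t\},\qquad p_t(x)=\mu(B_t(x)).$$
We add a superscript $(m)$ when necessary. Note that $y\in B_t(x)$ if and only if $x\in B_t(y)$. If the longest common prefix of $x$ and $y$ has length $l<m$, then $l\le\alpha^{(m)}(x,y)\le l+1$. Hence
\begin{equation}\label{sand}
C_{l+1}(x)\subset B_t(x)\subset C_l(x),\qquad l=\lfloor t\rfloor.
\end{equation}
Call a set $Q$ a \emph{$t$-clique} if $Q\subset B_t(x)$ for every $x\in Q$. Cylinders of length $\lfloor t\rfloor+1$ are $t$-cliques.

\begin{lemma}\label{clique}
For $m<\infty$, every ball $B_t(y)$ is covered by at most $D=\min(m,|A|)$ $t$-cliques.
\end{lemma}

\begin{proof}
By (\ref{sand}), $|A|$ cylinders suffice. For the other bound, let $P$ be the lexicographically least pattern whose value exceeds $t$. It is not the zero pattern. Form a list consisting of $P$ and the patterns $P_1\dots P_{i-1}10\dots0$ for those $i$ with $P_i=0$. The list has at most $m$ members, each lexicographically at least $P$. Every pattern that is lexicographically at least $P$ dominates some member coordinatewise.

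For each member $R$, take the set $\{x: x_i=y_i\text{ whenever }R_i=1\}$. These sets cover $B_t(y)$. The pattern of two points in one such set dominates $R$, so its value exceeds $t$. Thus each set is a $t$-clique.
\end{proof}

For $j\ge0$ let $J_j=(e^{-j-1},e^{-j}]$. For a function $\chi$ on $(0,1]$ put
$$\|\chi\|_*=\sum_{j\ge0}\sup_{J_j}|\chi|.$$

\begin{lemma}\label{scale}
Assume (D), and let $\tau$ be an integer with $K\theta^{\tau-1}\le1/e$. For each $j$, a point has at most $\tau$ prefixes whose measure lies in $J_j$. Moreover, for $m\le\infty$ and almost every $x$,
$$\int_0^m|\chi(p_t(x))|\,dt\le\tau\|\chi\|_*.$$
\end{lemma}

\begin{proof}
We have $\mu(C_{l+\tau}(x))\le\mu(C_{l+1}(x))/e$, which gives the first claim. By (\ref{sand}) it also gives $p_{t+\tau}(x)\le p_t(x)/e$. So the set of $t$ with $p_t(x)\in J_j$ has diameter at most $\tau$.
\end{proof}

\section{Nearest-neighbor Statistics}\label{NN}

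In this section and the next, $\mu$ need not be shift-invariant. Either $m<\infty$, or $m=\infty$ and (D) holds. For $\varphi:\{0,\dots,n\}\to\mathbb R$ with $\varphi(0)=0$, put
\begin{equation}\label{S}
S_\varphi=\frac1N\sum_{j=0}^n\int_0^m\varphi\bigl(\#\{i\ne j:\xi_i\in B_t(\xi_j)\}\bigr)\,dt.
\end{equation}
The choice $\varphi(d)=\one\{d\ge k\}$ gives $r_n^{(k,m)}$, and $\varphi(d)=k\one\{d=k\}$ gives $\eta_n^{(k,m)}$.

For $X\sim\mathrm{Bin}(n,p)$ define $U$, $\psi\ge0$ and $\gamma\ge0$ by
$$U(p)=\EE\varphi(X),\qquad\psi(p)^2=\frac{\DD\varphi(X)}{p(1-p)},\qquad
\gamma(p)^2=\EE\bigl[X(\varphi(X)-\varphi(X-1))^2\bigr],$$
with $\psi(0)=\psi(1)=0$. On $\Omega$ define
$$f(x)=\int_0^mU(p_t(x))\,dt,\qquad \Gamma(x)=\int_0^m\gamma(p_t(x))\,dt,$$
$$\Psi(y)=\int_0^m\!\int_{B_t(y)}\psi(p_t(x))\,d\mu(x)\,dt.$$

We recall a classical expansion, which underlies the tensorization of maximal correlation \cite{Wit}. Let $\mu(B)=p\in(0,1)$, $X_B=\#\{1\le i\le n:\xi_i\in B\}$ and $\chi_B=(\one_B-p)/\sqrt{p(1-p)}$. By symmetry,
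$$\varphi(X_B)=U(p)+\sum_{s=1}^nc_s(p)\binom ns^{-1/2}\sum_{|J|=s}\ \prod_{i\in J}\chi_B(\xi_i)$$
for some coefficients $c_s(p)$, where $J$ runs over subsets of $\{1,\dots,n\}$. For a second set $B'$ of measure $p'$, independence gives
\begin{equation}\label{cov}
\Cov(\varphi(X_B),\varphi(X_{B'}))=\sum_{s\ge1}c_s(p)c_s(p')\kappa^s,\qquad\kappa=\int\chi_B\chi_{B'}\,d\mu.
\end{equation}
We also have $\sum_s c_s(p)^2=\DD\varphi(X_B)$ and
\begin{equation}\label{dir}
\sum_s s\,c_s(p)^2=n\,\EE\DD(\varphi(X_B)\mid\xi_2,\dots,\xi_n)=(1-p)\gamma(p)^2.
\end{equation}
In particular $\sqrt p\,\psi(p)\le\gamma(p)$.

\begin{lemma}\label{lin}
We have
$$\Bigl\|S_\varphi-\frac1N\sum_{j=0}^nf(\xi_j)\Bigr\|_2\le\sqrt2\,\|\Psi\|_2+\sqrt{2/N}\,\|\Gamma\|_2.$$
\end{lemma}

\begin{proof}
Put $F(x)=\int_0^m\varphi(X_{B_t(x)})\,dt$ and $\bar F=\int F(x)\,d\mu(x)$. These are symmetric functions of $\xi_1,\dots,\xi_n$. If $m=\infty$, the integrals converge in $L^2$ by Lemma \ref{scale}, because $\|\varphi(X)\|_2=O(\sqrt p)$ for fixed $n$.

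For fixed $x$, take the Hoeffding decomposition (see \cite{ES})
$$F(x)=f(x)+\sum_{\emptyset\ne J\subset\{1,\dots,n\}}g_{|J|}(x;\xi_J),$$
where $g_s$ has mean zero in each of its last $s$ arguments. Orthogonality, Minkowski's inequality and (\ref{dir}) give
$$\sum_{s\ge1}s\binom ns\|g_s\|_2^2=\int n\,\EE\DD(F(x)\mid\xi_2,\dots,\xi_n)\,d\mu(x)\le\|\Gamma\|_2^2.$$
Let $\bar g_s=\int g_s(x;\cdot)\,d\mu(x)$ and $\tilde g_s=g_s-\bar g_s$. Then $\tilde g_s$ has mean zero in each of its $s+1$ arguments, and $\|\tilde g_s\|_2\le\|g_s\|_2$. With $J$ now running over subsets of $\{0,\dots,n\}$,
$$NS_\varphi-\sum_jf(\xi_j)=\sum_{1\le|J|\le n}(N-|J|)\,\bar g_{|J|}(\xi_J)
+\sum_{|J|\ge2}\ \sum_{j\in J}\tilde g_{|J|-1}(\xi_j;\xi_{J\setminus\{j\}}).$$
Within each of the two sums, terms with different $J$ are orthogonal. Since $\binom Ns(N-s)=N\binom ns$, the first sum has squared norm at most
$$N^2\sum_{s\ge1}\binom ns\|\bar g_s\|_2^2=N^2\DD\bar F.$$
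The second has squared norm at most
$$\sum_{s\ge1}\binom N{s+1}(s+1)^2\|g_s\|_2^2=N\sum_{s\ge1}(s+1)\binom ns\|g_s\|_2^2\le2N\|\Gamma\|_2^2.$$

It remains to bound $\DD\bar F$. As $|\kappa|\le1$, formula (\ref{cov}) and the Cauchy--Schwarz inequality give
$$|\Cov(\varphi(X_B),\varphi(X_{B'}))|\le\bigl(\mu(B\cap B')+pp'\bigr)\psi(p)\psi(p').$$
This is trivially true if $p$ or $p'$ is $0$ or $1$. Take $B=B_t(x)$ and $B'=B_{t'}(x')$, and integrate over $t,x,t',x'$. Since $y\in B_t(x)$ is equivalent to $x\in B_t(y)$, we get $\DD\bar F\le\|\Psi\|_2^2+\|\Psi\|_1^2\le2\|\Psi\|_2^2$.
\end{proof}

\begin{lemma}\label{Psi}
(a) Let $m<\infty$. Suppose that $\psi\le\psi^*$ on $(0,1]$, where $\psi^*$ is nonincreasing, and put $\mathcal I=\int_0^1\psi^*$. Then
$$\|\Psi\|_2\le(m+\sqrt{mD})\,\mathcal I\le2m\,\mathcal I.$$
(b) Under (D), $\|\Psi\|_2\le C\|p\,\psi(p)\|_*$ for all $m\le\infty$.
\end{lemma}

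\begin{proof}
(a) If $Q$ is a $t$-clique of positive measure, then $p_t(x)\ge\mu(Q)$ on $Q$. Therefore
$$\int_Q\psi(p_t(x))\,d\mu(x)\le\mu(Q)\psi^*(\mu(Q))\le\mathcal I.$$
Write $\Psi=\Psi_1+\Psi_2$, where $\Psi_1(y)$ is the contribution of the points $x\in C_{\lfloor t\rfloor+1}(y)$. Then $\Psi_1\le m\mathcal I$, and $\Psi_2\le mD\mathcal I$ by Lemma \ref{clique}.

The mean of $\Psi_2$ is much smaller than this bound. With $q_l=\mu(C_l(x))$, symmetry and (\ref{sand}) give
\begin{align*}
\int\Psi_2\,d\mu&=\int\sum_{l<m}\int_l^{l+1}(p_t(x)-q_{l+1})\,\psi(p_t(x))\,dt\,d\mu(x)\\
&\le\int\sum_{l<m}\int_{q_{l+1}}^{q_l}\psi^*(p)\,dp\,d\mu(x)\le\mathcal I.
\end{align*}
Hence $\|\Psi_2\|_2^2\le mD\mathcal I^2$.

(b) Write $\Psi=\sum_w\Psi_w$, over words with $|w|<m$ and $\mu(w)>0$, where
$$\Psi_w(y)=\int_{|w|}^{|w|+1}\!\int_{[w]}\one\{y\in B_t(x)\}\,\psi(p_t(x))\,d\mu(x)\,dt.$$
The function $\Psi_w$ vanishes outside $[w]$. In this integral, $\mu(wa)\le p_t(x)\le\mu(w)$ for $x\in[wa]$. Put $\chi_i=\sup_{J_i}p\psi(p)$. If $\mu(w)\in J_j$, Minkowski's inequality gives
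\begin{align*}
\|\Psi_w\|_2&\le\sum_{a\in A}\int_{|w|}^{|w|+1}\!\int_{[wa]}\sqrt{p_t(x)}\,\psi(p_t(x))\,d\mu(x)\,dt\\
&\le|A|\sup_{p\le\mu(w)}p^{3/2}\psi(p)\le|A|\sqrt{e\mu(w)}\,\sum_{i\ge j}e^{-(i-j)/2}\chi_i.
\end{align*}
By Lemma \ref{scale}, the cylinders $[w]$ with $\mu(w)\in J_j$ cover each point at most $\tau$ times. In particular their measures sum to at most $\tau$. Thus
$$\Bigl\|\sum_{\mu(w)\in J_j}\Psi_w\Bigr\|_2\le\Bigl(\tau\sum_{\mu(w)\in J_j}\|\Psi_w\|_2^2\Bigr)^{1/2}\le\tau|A|\sqrt e\,\sum_{i\ge j}e^{-(i-j)/2}\chi_i.$$
Summing over $j$ proves (b).
\end{proof}

\begin{theorem}\label{main}
For every finite alphabet, every probability measure $\mu$, every $\lambda$, and all $1\le k\le n$ and $1\le m<\infty$,
$$\DD r_n^{(k,m)}\le\frac{60\,km^2}{n+1}.$$
\end{theorem}

\begin{proof}
The statistic takes values in $[0,m]$, so its variance is at most $m^2/4$. We may therefore assume $k<N/240$.

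Let $\varphi(d)=\one\{d\ge k\}$. Then $0\le f\le m$. Also $\gamma(p)^2=k\PP(X=k)\le k$, so $\Gamma\le m\sqrt k$.

Put $R(p)=\PP(\mathrm{Bin}(n-1,p)<k)$. Markov's inequality and a termwise comparison give
$$\frac{\PP(X\ge k)}p\le\frac nk,\qquad\frac{\PP(X<k)}{1-p}\le\frac n{N-k}R(p).$$
The function $R$ is the tail of the $\mathrm{Beta}(k,n-k)$ law, so $\int_0^1R=k/n$. This law has a log-concave density, hence a log-concave tail. As $R(0)=1$, it follows that $\sqrt{R(p)}\le R(p/2)$. So Lemma \ref{Psi}(a) applies with
$$\psi^*(p)=\frac{nR(p/2)}{\sqrt{k(N-k)}},\qquad\mathcal I\le2\sqrt{\frac k{N-k}}\le2.005\sqrt{\frac kN}.$$
Lemma \ref{lin} now gives
$$\sqrt{\DD r_n^{(k,m)}}\le\frac m{2\sqrt N}+\sqrt2\,(4.01+1)\,m\sqrt{\frac kN}\le7.6\,m\sqrt{\frac kN},$$
and $7.6^2<60$.
\end{proof}

\begin{theorem}\label{lower}
Let $n\ge4k^{3/2}$ and $1\le m<\infty$, and let $\lambda$ be arbitrary. There is an ergodic finite-order Markov measure of full support, on some finite alphabet, for which
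$$\DD r_n^{(k,m)}\ge c\,\frac{km^2}{n+1}.$$
If $m\ge C\log n$, the alphabet can be taken to be binary.
\end{theorem}

\begin{proof}
It suffices to find a shift-invariant measure with this property. Indeed, the variance is a continuous function of the law of the first $m$ letters. A small amount of independent noise on the letters makes this law strictly positive. We can then pass to the stationary Markov measure of order $m-1$ with the same law.

Put $M=\lfloor N/k\rfloor\ge\max(4,\sqrt k)$. Let $\mu$ be uniform on the $M$ sequences $(a,a+1,a+2,\dots)$ over $\mathbb Z/M\mathbb Z$. Two of these either coincide or differ in every coordinate, so $\alpha^{(m)}$ equals $m$ or $0$. If $Y_a$ sample points begin with $a$, then
$$S_\varphi=\frac mN\sum_ag(Y_a),\qquad g(i)=i\,\varphi(i-1),\quad g(0)=0.$$
Apply (\ref{cov}) to $g$ and the $N$ sample points, with $p=1/M$. Distinct atoms have $\kappa=-1/(M-1)$. For $Y\sim\mathrm{Bin}(N,p)$ we obtain
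\begin{equation}\label{low}
\DD\sum_ag(Y_a)=M\sum_{s\ge1}c_s^2\bigl(1+(M-1)\kappa^s\bigr)\ge\frac M2\sum_{s\ge2}c_s^2
=\frac M2\min_{u,v\in\mathbb R}\EE(g(Y)-u-vY)^2.
\end{equation}
Since $k\le Np\le k+\sqrt k$ and $p\le1/4$, Stirling's formula gives
\begin{equation}\label{loc}
\PP(Y=i)\ge ck^{-1/2}\qquad\text{for }k-\sqrt k\le i\le k+2\sqrt k.
\end{equation}

For $r_n^{(k,m)}$ we have $g(i)=i\one\{i>k\}$. Let $d=\lfloor\sqrt k\rfloor$. The $d$ triples $\{i-d,i,i+d\}$ with $k<i\le k+d$ are disjoint, and
$$|g(i-d)-2g(i)+g(i+d)|=i-d\ge k/2.$$
So any affine function differs from $g$ by at least $k/8$ somewhere in each triple. By (\ref{loc}), the minimum in (\ref{low}) is at least $ck^2$. Hence $\DD r_n^{(k,m)}\ge cm^2Mk^2/N^2\ge ckm^2/N$.

For the binary case put $L=\lceil\log_2M\rceil\ge2$. By \cite{Lem}, there is a cyclic binary word of length $M$ whose $M$ windows of length $L$ are distinct. Let $\mu$ be uniform on the corresponding periodic orbit. For $t\ge L$, a ball centered on the orbit contains no other point of it. Thus
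$$S_\varphi=S'+\frac{m-L}N\sum_ag(Y_a),$$
where $a$ now indexes the orbit and $S'$ is (\ref{S}) with the integral taken over $[0,L)$. The proof of Theorem \ref{main} applies with this range of integration and $D\le2\le L$. It gives $\DD S'\le60kL^2/N$. When $m/L$ exceeds a large absolute constant, the triangle inequality for standard deviations finishes the proof.
\end{proof}

\section{Entropy Estimator}\label{Est}

Applying Theorem \ref{main} to the two terms of $\eta_n^{(k,m)}$ separately would give $O(k^3m^2/n)$. Treating their difference directly gives the exact order.

\begin{theorem}\label{eta}
Let $1\le k\le n/2$, and let $\lambda$ be arbitrary.

(a) For every finite alphabet, every $\mu$ and every $m<\infty$,
$$\DD\eta_n^{(k,m)}\le Ck^{5/2}m^2/n.$$

(b) Theorem \ref{lower} holds for $\eta_n^{(k,m)}$, with the lower bound $ck^{5/2}m^2/n$.

(c) Under (D), $\DD\eta_n^{(k,m)}\le Ck^{5/2}/n$ uniformly in $m\le\infty$.
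\end{theorem}

\begin{proof}
Put $y=np/k$, $b_i=\PP(X=i)$ and $b=\PP(\mathrm{Bin}(n-2,p)=k-1)$. Then $b\le Ck^{-1/2}e^{-cy}$. This follows from Stirling's formula for $y\le8$, and from the Chernoff bound $b\le e^{-cky}$ for $y>8$. Moreover,
$$\frac{b_k}{p(1-p)}=\frac{n(n-1)}{k(n-k)}\,b\le\frac{2n}k\,b,\qquad b_{k+1}\le\frac{y\,b_k}{1-p}\le2y^2b.$$
For $\varphi(d)=k\one\{d=k\}$ we have $U=kb_k$, $\DD\varphi(X)\le k^2b_k$ and $\gamma^2=k^2(kb_k+(k+1)b_{k+1})$. Therefore
$$U\le Ck^{1/2}ye^{-cy},\qquad\gamma\le Ck^{5/4}y^{1/2}e^{-cy},\qquad\psi\le Ck^{1/4}n^{1/2}e^{-cy}.$$

(a) These bounds give $f\le Cmk^{1/2}$, $\Gamma\le Cmk^{5/4}$ and $\mathcal I\le Ck^{5/4}n^{-1/2}$. Apply Lemmas \ref{lin} and \ref{Psi}(a).

(b) In (\ref{low}) we now have $g(i)=k(k+1)\one\{i=k+1\}$. Any affine function differs from $g$ by at least $k^2/2$ at one of the points $k,k+1,k+2$. By (\ref{loc}), the minimum in (\ref{low}) is at least $ck^{7/2}$. The rest of the proof of Theorem \ref{lower} is unchanged, with $S'$ bounded as in (a).

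(c) The same bounds give $\|U\|_*\le Ck^{1/2}$, $\|\gamma\|_*\le Ck^{5/4}$ and $\|p\psi\|_*\le Ck^{5/4}n^{-1/2}$. Apply Lemmas \ref{scale}, \ref{lin} and \ref{Psi}(b).
\end{proof}

\section{Averaged Entropy Estimator}\label{Avg}

Fix $0<\eps<1/2$ and put
$$T=\log n,\qquad s_1=\eps T,\qquad s_2=(1-\eps)T,\qquad\ell=s_2-s_1.$$
Let $Z$ be a standard normal variable, and define
\begin{equation}\label{W}
W(s)=\ell^{-1}\,\PP\bigl(s_1+\sqrt TZ\le s<s_2+\sqrt TZ\bigr).
\end{equation}
This is the uniform density on $[s_1,s_2]$ convolved with a centered normal density of variance $T$. The averaged estimator is
$$\zeta_n^{(m)}=\sum_{k=1}^n\frac{W(\log(n/k))}k\,\eta_n^{(k,m)}.$$
Its weights depend only on $n$ and $\eps$.

Throughout this section, $\mu$ is shift-invariant and ergodic and satisfies (D) and (E). Constants may depend on $\mu,\lambda,\eps$, and $n$ is large. By (D), $h>0$. Comparing a word with its last $q$ letters in (E), we see that all nonzero $\mu(a|w)$ are bounded below by some $\delta>0$.

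The next lemma uses standard tools: the Dirichlet series of a source \cite{CFV}, the quasi-compactness argument of \cite{IM}, and martingale approximation \cite{Gor}. We prove it in the form that weak metrics require.

\begin{lemma}\label{op}
(a) The function
$$\Lambda(z)=\int\!\!\int_0^\infty p_t^{(\infty)}(x)^z\,dt\,d\mu(x)$$
is holomorphic for $\Re z>0$, and $\Lambda(z)-1/(hz)$ extends holomorphically to a neighborhood of $0$.

(b) Uniformly in $l$, $I_l=hl+M_l+O(1)$ almost everywhere. Here $M_l$ is a martingale for the coordinate filtration, with bounded increments and $M_0=0$. The limit $\sigma^2=\lim\EE M_l^2/l=\lim\DD I_l/l$ exists.
\end{lemma}

\begin{proof}
Consider complex functions $F$ on the words of positive measure, including the empty word $\emptyset$. Let $\mathrm{osc}_sF$ be the supremum of $|F(w)-F(w')|$ over pairs with the same last $s$ letters. Put
$$|F|_\theta=\sup_{s\ge q}\theta^{-s}\mathrm{osc}_sF,\qquad\|F\|=\sup|F|+|F|_\theta.$$
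The functions of finite norm form a Banach algebra $\cB$. By (E), it contains $w\mapsto\log\mu(a|w)$, taken to be $0$ where $\mu(a|w)=0$. Hence
$$\cL_zF(w)=\sum_{a:\,\mu(a|w)>0}\mu(a|w)^{1+z}F(wa)$$
defines an entire family of bounded operators on $\cB$.

Let $\mu_w$ be the conditional law of the sequence that follows $w$. If $w,w'$ share their last $s\ge q$ letters, iterating (E) gives
\begin{equation}\label{dist}
e^{-C\theta^s}\mu_{w'}\le\mu_w\le e^{C\theta^s}\mu_{w'}.
\end{equation}
Since $\cL_0^jF(w)=\sum_{|v|=j}\mu(v|w)F(wv)$, it follows that
\begin{equation}\label{LY}
\|\cL_0^jF\|\le\theta^j|F|_\theta+C\sup|F|.
\end{equation}
For $j\ge q$, let $\Pi_jF(w)$ be the value of $F$ at the last $j$ letters of $w$, or at $w$ itself if $|w|<j$. The operator $\Pi_j$ has finite rank. We have $|\Pi_jF|_\theta\le|F|_\theta$ and $\sup|F-\Pi_jF|\le\theta^j|F|_\theta$. So (\ref{LY}) yields
\begin{equation}\label{fr}
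\|\cL_0^j(\Id-\Pi_j)\|\le C\theta^j.
\end{equation}
Fix $j$ such that the right side is at most $1/4$, and put $R=\cL_0^j\Pi_j$. For $z$ in a small disc about $0$, the operator $E_z=\cL_z^j-R$ has norm at most $1/2$, and
\begin{equation}\label{fac}
\Id-\cL_z^j=(\Id-R_z)(\Id-E_z),\qquad R_z=R(\Id-E_z)^{-1}.
\end{equation}

(a) By (D) and (\ref{sand}), $p_t(x)\le K\theta^{t-1}$, so $\Lambda$ is holomorphic for $\Re z>0$. With $m=\infty$, put
$$G_z(w)=\int_0^1\!\!\int\mu_w(B_t(x))^z\,d\mu_w(x)\,dt.$$
In this integral $\mu_w(B_t(x))\in[\delta,1]$ almost everywhere. By (\ref{dist}), the coefficient of $z^i/i!$ in $G_z$ has norm at most $C^{i+1}$. Thus $G_z$ is an entire $\cB$-valued function.

By (\ref{rec}) and (\ref{sand}), $p_{|w|+t}(wx)=\mu(w)\mu_w(B_t(x))$ for $0\le t<1$. Hence
$$\Lambda(z)=\sum_w\mu(w)^{1+z}G_z(w)=\sum_{i\ge0}\cL_z^iG_z(\emptyset),\qquad\Re z>0.$$
For $\Re z>0$, condition (D) gives $\sup|\cL_z^iF|\le(K\theta^i)^{\Re z}\sup|F|\to0$. So $\Id-\cL_z^j$ is injective there.

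All the operators $R_z$ map into the finite-dimensional space $\mathcal V=R\cB$. By (\ref{fac}), the determinant of $\Id-R_z$ on $\mathcal V$ is not identically zero. By Cramer's rule,
$$(\Id-R_z)^{-1}=\Id+\bigl((\Id-R_z)|_{\mathcal V}\bigr)^{-1}R_z$$
is meromorphic in the disc, and so is $(\Id-\cL_z^j)^{-1}$. The value of $(\Id-\cL_z^j)^{-1}\sum_{i<j}\cL_z^iG_z$ at $\emptyset$ therefore continues $\Lambda$ meromorphically to the disc.

As real $z\downarrow0$, the Shannon--McMillan--Breiman theorem, (\ref{sand}) and dominated convergence give
$$z\Lambda(z)=\int\!\!\int_0^\infty p_{s/z}(x)^z\,ds\,d\mu(x)\longrightarrow\int_0^\infty e^{-hs}\,ds=\frac1h.$$
So the pole at $0$ is simple, with residue $1/h$.

(b) By (\ref{fac}), the range of $\Id-\cL_0^j$ is closed and has finite codimension. The range of $\Id-\cL_0$ contains it, and so is closed too.

Let $H(w)=-\sum_a\mu(a|w)\log\mu(a|w)-h$, which belongs to $\cB$. Put $H_i=i^{-1}\sum_{l<i}\cL_0^lH$. For each fixed $w$, bounded convergence gives
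$$H_i(w)=i^{-1}\EE\bigl(I_{|w|+i}-I_{|w|}\mid[w]\bigr)-h\to0.$$
Thus $\|\Pi_lH_i\|\to0$ for fixed $l$. The norms $\|H_i\|$ are bounded by (\ref{LY}), so (\ref{fr}) gives $\limsup_i\|\cL_0^lH_i\|\le C\theta^l$. Every $H-\cL_0^lH_i$ lies in the range of $\Id-\cL_0$. As this range is closed, $H=g-\cL_0g$ for some $g\in\cB$.

Consequently $M_l=I_l-hl+g(x_1^l)-g(\emptyset)$ is a martingale with bounded increments. The increment $M_{l+1}-M_l$ changes by $O(\theta^s)$ if $x_1^l$ is replaced by its last $s$ letters. By shift invariance, the second moments of the increments form a Cauchy sequence. Their limit is $\sigma^2$.
\end{proof}

\begin{theorem}\label{eff}
Let $\mu$ be a shift-invariant ergodic measure satisfying (D) and (E), and let $\lambda$ be arbitrary. There is $c>0$ such that, for $m=\infty$,
$$\EE\zeta_n^{(m)}=\frac1h+O(n^{-c}),\qquad
\DD\zeta_n^{(m)}=\frac{\sigma^2+o(1)}{(1-2\eps)\,h^3\,n\log n}.$$
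In particular, $\EE(\zeta_n^{(m)}-1/h)^2=O(n^{-c})$. If $\mu$ has full support, the same holds uniformly over all $m\ge h^{-1}\log n$.
\end{theorem}

\begin{proof}
Put $\omega(p)=W(-\log p)$ and $\omega(0)=0$. Then $\zeta_n^{(m)}=S_\varphi$ with $\varphi(d)=\omega(d/n)$, and $\EE\zeta_n^{(m)}=\int f\,d\mu$. Steps 1--3 reduce the problem to the case $m=\infty$ of the function
$$f^*_m(x)=\int_0^m\omega\bigl(p_t^{(m)}(x)\bigr)\,dt.$$

\smallskip
\emph{Step 1: linearization.} Let
$$V(s)=T^{-3/2}\bigl(e^{-|s-s_1|/\sqrt T}+e^{-|s-s_2|/\sqrt T}\bigr).$$
Then $|W'|\le CV$, $V(s')\le V(s)e^{|s-s'|/2}$ and $\|V(-\log p)\|_*=O(1/T)$. For $1\le d\le n$,
$$|\varphi(d)-\varphi(d-1)|\le\frac Cd\,V\Bigl(\log\frac nd\Bigr)\le\frac Cd\,V(-\log p)\Bigl(\frac d{np}+\frac{np}d\Bigr)^{1/2}.$$
The first inequality follows from the mean value theorem when $d\ge2$, and from $W(T)\le e^{-\eps^2T/2}\le V(T)$ when $d=1$. Since
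$$\EE\bigl[X^{-2};X\ge1\bigr]\le\EE\frac6{(X+1)(X+2)}\le\frac6{(np)^2},$$
we obtain $\sqrt{np}\,\gamma(p)\le CV(-\log p)$.

As $p\psi\le\sqrt p\,\gamma$, this gives $\|p\psi\|_*=O(T^{-1}n^{-1/2})$. Since $0\le W\le1/\ell$, we also have $\gamma(p)\le\sqrt{np}/\ell$. Using this bound for $np<1$ and the previous one for $np\ge1$, we get $\|\gamma\|_*=O(1/T)$. Lemmas \ref{scale}, \ref{lin} and \ref{Psi}(b) now yield
\begin{equation}\label{red}
\sqrt{N\DD\zeta_n^{(m)}}=\sqrt{\DD f}+O(1/T).
\end{equation}

\smallskip
\emph{Step 2: replacing $U$ by $\omega$.} Put $p_*=n^{-1+\eps/2}$. The exponential Markov inequality with parameter $\eps/2$, applied in (\ref{W}), gives
\begin{equation}\label{tail}
\omega(p)\le n^{\eps^2/8}(pn^{1-\eps})^{\eps/2}=n^{-\eps^2/8}(p/p_*)^{\eps/2}.
\end{equation}
The right side is concave in $p$, so it also bounds $U(p)=\EE\omega(X/n)$.

Since $W$ and $W'$ are bounded, $|\omega(p')-\omega(p)|\le C|p'-p|/p$ for all $p'\in[0,1]$. Hence $|U(p)-\omega(p)|\le C(np)^{-1/2}$. Using this for $p\ge p_*$ and (\ref{tail}) for $p<p_*$, we get $\|U-\omega\|_*=O(n^{-c})$. By Lemma \ref{scale}, $|f-f^*_m|\le Cn^{-c}$ almost everywhere.

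\smallskip
\emph{Step 3: truncation.} Let $\mu$ have full support, and let $T/h\le m<\infty$. We claim that $\|f^*_m-f^*_\infty\|_2=O(n^{-c})$. Put $m_0=\lfloor(1-\eps/4)T/h\rfloor$.

All points of $B_t^{(\infty)}(x)\setminus B_t^{(m)}(x)$ have the same pattern of length $m$ with $x$. Indeed, if two such points $y,y'$ had patterns $P<P'$, lexicographic monotonicity would give $\alpha^{(\infty)}(x,y)\le\alpha^{(m)}(x,y')\le t$, a contradiction. By full support, each prescribed agreement or disagreement has conditional probability at most $1-\delta$. So for $t<m_0$ and $l=\lfloor t\rfloor$,
$$0\le p_t^{(\infty)}(x)-p_t^{(m)}(x)\le(1-\delta)^{m-l}\mu(C_l(x))\le\delta^{-1}(1-\delta)^{m-m_0}p_t^{(m)}(x).$$
Since $m-m_0\ge\eps T/(4h)$, the range $t<m_0$ contributes $O(Tn^{-c})$ to $f^*_m-f^*_\infty$.

By Lemma \ref{op}(b) and Azuma's inequality, $\mu(C_{m_0}(x))\le p_*$ outside a set of measure $O(n^{-c})$. Outside this set, the range $t\ge m_0$ contributes $O(n^{-c})$ to each integral, by (\ref{tail}) and Lemma \ref{scale}. On this set, both integrals are at most $\tau\|\omega\|_*=O(1)$. The claim follows.

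\smallskip
\emph{Step 4: the bias.} From now on $m=\infty$. The two-sided Laplace transform of $W$ is
$$\widehat W(z)=\int W(s)e^{zs}\,ds=e^{Tz^2/2}\,\frac1\ell\int_{s_1}^{s_2}e^{zs}\,ds.$$
Thus $\widehat W(0)=1$, and for real $u,v$,
\begin{equation}\label{What}
|\widehat W(u+iv)|\le\exp\Bigl(T\Bigl[\frac{u^2-v^2}2+\max\{\eps u,(1-\eps)u\}\Bigr]\Bigr).
\end{equation}
For every $\beta>0$, Fourier inversion and Fubini's theorem give
$$\int f^*_\infty\,d\mu=\frac1{2\pi i}\int_{\Re z=\beta}\widehat W(z)\Lambda(z)\,dz.$$

Choose $v_0\in(0,1]$ such that $\Lambda(z)-1/(hz)$ is holomorphic near the square $|u|,|v|\le v_0$. Put $\beta=\min(\eps,v_0^2/4)$. Replace the segment $|v|\le v_0$ of the line of integration by the other three sides of the rectangle $|u|\le\beta$, $|v|\le v_0$. The residue at $0$ contributes $1/h$.

The new contour does not depend on $n$, and $\Lambda$ is bounded on it, since $|\Lambda(\beta+iv)|\le\Lambda(\beta)$. On the left side of the rectangle, (\ref{What}) is at most $e^{-\eps\beta T/2}$. On the rest of the contour, $|v|\ge v_0$ and $|u|\le\beta$, so (\ref{What}) is at most $e^{T(3\beta-v^2)/2}\le e^{-Tv^2/8}$. Hence
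$$\int f^*_\infty\,d\mu=\frac1h+O(n^{-c}).$$
With Steps 2 and 3, this proves the bias estimate. No information about the other poles of $\Lambda$ was used, which is why no arithmetic condition on $\mu$ is needed.

\smallskip
\emph{Step 5: the variance.} For real $s$, let $\nu(s)=\min\{l\ge0:I_l\ge s\}$ and $s^+=\max(s,0)$. This is a stopping time, and $\nu(s)\le C(s^++1)$ by (D). The increments of $I_l$ are at most $\log(1/\delta)$, so Lemma \ref{op}(b) gives
\begin{equation}\label{stop}
h\nu(s)=s^+-M_{\nu(s)}+O(1),\qquad\EE M_{\nu(s)}^2\le C(s^++1).
\end{equation}
By (\ref{sand}), the set $\{t\ge0:-\log p_t(x)<s\}$ has length between $\nu(s)-1$ and $\nu(s)$. Take $Z$ independent of $x$, and put $\nu_i=\nu(s_i+\sqrt TZ)$. Then (\ref{W}) and (\ref{stop}) give
$$h\ell f^*_\infty=h\,\EE_Z(\nu_2-\nu_1)+O(1)=a_n-\EE_Z(M_{\nu_2}-M_{\nu_1})+O(1),$$
where $a_n$ does not depend on $x$.

Let $l_i=\lfloor s_i/h\rfloor$. By (\ref{stop}), $\EE|\nu_i-l_i|=O(\sqrt T)$. Since the martingale has bounded increments,
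$$\EE(M_{\nu_i}-M_{l_i})^2\le C\,\EE|\nu_i-l_i|=O(\sqrt T).$$
Therefore
$$h\ell\sqrt{\DD f^*_\infty}=\|M_{l_2}-M_{l_1}\|_2+O(T^{1/4}).$$
Also $\|M_{l_2}-M_{l_1}\|_2^2=\EE M_{l_2}^2-\EE M_{l_1}^2=(\sigma^2+o(1))\ell/h$. Thus $\DD f^*_\infty=(\sigma^2+o(1))/(h^3\ell)$. Steps 2 and 3 and (\ref{red}) complete the proof.
\end{proof}

The constant $\sigma^2/h^3$ is the one that appears in the variance of the path length of a trie \cite{LNS}. Here it has a statistical meaning.

\begin{corollary}
Let $\mu$ be a Bernoulli measure whose letter probabilities $\pi_a$ are positive and not all equal, and let $m=\lceil h^{-1}\log n\rceil$. The ratio of $\DD\zeta_n^{(m)}$ to the Cram\'er--Rao bound for unbiased estimation of $1/h$ from the $Nm$ observed letters tends to $1/(1-2\eps)$.
\end{corollary}

\begin{proof}
Here $\sigma^2=\sum_a\pi_a\log^2\pi_a-h^2>0$. On the simplex, the inverse Fisher information of one letter is the form with matrix $(\pi_a\one\{a=b\}-\pi_a\pi_b)$. Its value on the gradient of $1/h$ is $\sigma^2/h^4$. The Cram\'er--Rao bound is therefore $\sigma^2/(h^4Nm)\sim\sigma^2/(h^3n\log n)$. Now apply Theorem \ref{eff}.
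\end{proof}

\section{Conclusion}

For every weak metric (\ref{rec}), the variances of $r_n^{(k,m)}$ and $\eta_n^{(k,m)}$ are $O(km^2/n)$ and $O(k^{5/2}m^2/n)$, with constants independent of the alphabet and the measure. Both orders are attained when $n\ge4k^{3/2}$. Averaging over $k$ gives an estimator with efficiency $O(n^{-c})$ for Markov and Gibbs measures, whether or not the bias at fixed $k$ oscillates.

The exponent $c$ depends on the measure and has not been optimized. Our bound on the squared bias is larger than the variance, so the comparison with the Cram\'er--Rao bound concerns the variance only. We leave open the best exponent that an average over $k$ can achieve.

\end{document}
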